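\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\renewcommand{\S}{{\mathcal S}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dmax}{d_{\max}}
\newcounter{Assum}
\newtheorem{assumption}[Assum]{Assumption}

\title{The Unsplittable Flux Problem:\\ Deterministic policies for many agents in a stochastic shortest path instance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the analogue of unsplittable flows for stochastic shortest paths. Agents with demands at most $\dmax$ move towards a common target in the same finite instance with $m$ actions, and a flux prescribes the expected load of each action. For acyclic instances, which include all finite horizon Markov decision processes, we prove that (a) each agent can be given a deterministic and stationary policy so that the cost does not increase and every expected load changes by $O(\dmax\log^{3/2} m)$, (b) such policies can be found with one linear program and an expected polynomial number of arithmetic operations, (c) an overload of $\Omega(\dmax\log m)$ can be unavoidable, in contrast with the theorem of Dinitz, Garg and Goemans, and (d) when only the root mean square error matters, the worst case is $\Theta(\dmax\sqrt{\log m})$. For instances with cycles, we assume that the target is reachable from every state and that no transition cycle has negative cost. We then prove the existence of deterministic, time-dependent policies that do not increase the cost and whose overload obeys the bound in (a), multiplied by the largest expected number of uses of the action under a proper deterministic and stationary policy.
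\end{abstract}

\section{Introduction}

In the Stochastic Shortest Path problem (SSP), an agent must reach a target state at minimum expected cost, using actions whose outcomes are random. Guillot and Stauffer \cite{GS} treat this problem as a network flow problem. The expected numbers of uses of the actions form a \emph{flux}. Every unit flux is a convex combination of fluxes of deterministic and stationary policies, plus a \emph{transition cycle}, just as a flow decomposes into paths and cycles. A single agent therefore never needs to randomize.

Network flows have a second, stronger property. If many agents share a network and a sink, any fractional routing can be replaced by one path per agent, while the load of each arc grows by at most the largest demand \cite{DGG}. We ask what remains of this property for fluxes. A planner has computed a randomized plan for a population, for example under capacity constraints or congestion costs. Can every agent be given a deterministic policy so that the expected load of \emph{every} action is almost unchanged?

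Formally, we use the notation of \cite{GS}. An instance $(\S,\A,J,P,c)$ has a set $\S=\{1,\dots,n\}$ of states, an additional absorbing target $0$, a set $\A$ of $m$ actions, and costs $c\in\R^m$. Each action $a$ is available in one state $s(a)$, and the set $\A(s)$ of actions available in $s$ is nonempty. Row $a$ of the $m\times n$ matrix $J$ is the unit vector $e_{s(a)}$. The entry $P(a,s)$ is the probability that $a$ leads to $s$, and the remaining probability leads to $0$. The instance is \emph{acyclic} if the states can be numbered so that $P(a,s)>0$ implies $s>s(a)$. A finite horizon Markov Decision Process (MDP) is acyclic once the period is included in the state.

There are $N$ agents. Agent $i$ starts in state $s_i$ and has a demand $d_i\in(0,\dmax]$. A policy $\Pi_i$ for this agent is \emph{proper} if the vector $x^{\Pi_i}\in\R^m$ of expected numbers of uses of the actions, starting from $s_i$, is finite. The \emph{load} of $\Pi=(\Pi_1,\dots,\Pi_N)$ is
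\[
x^\Pi:=\sum_{i=1}^N d_i\,x^{\Pi_i}.
\]
Loads are thus always expected values. We call $x^\Pi$ an \emph{unsplittable flux} when all the policies are deterministic. The \emph{unsplittable flux problem} is to approximate a given flux by an unsplittable one.

\subsection*{Literature review}

For deterministic networks, Dinitz, Garg and Goemans \cite{DGG} proved that an overload of $\dmax$ always suffices. Morell and Skutella \cite{MS} raised the question of simultaneous upper and lower bounds in acyclic networks, and Traub, Vargas Koch and Zenklusen \cite{TVZ} obtained such bounds in planar networks. Swamy, Traub, Vargas Koch and Zenklusen \cite{STVZ} showed that a rounding method with two-sided errors can be made to respect a linear cost, at the price of doubling the error.

For MDPs, decompositions of one randomized policy into deterministic ones are given by Feinberg and Rothblum \cite{FR} and in \cite{GS}. Feinberg and Piunovskiy \cite{FP} proved that deterministic policies lose nothing in atomless, uniformly absorbing models with finitely many criteria. Our question is a quantitative counterpart, with finitely many agents and one criterion per action. Fluxes also describe the equilibria of routing games played by a continuum of agents in an MDP \cite{CS}.

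General rounding theorems apply to our problem once the plan of each agent has been decomposed into deterministic policies. Consider an acyclic instance with $\dmax=1$ whose trajectories have at most $L$ steps. Independent sampling \cite{RT} gives an error of $O(\sqrt{x(a)\log m}+\log m)$ on an action of load $x(a)$. Iterated rounding \cite{BF,KLRTVV} gives $O(L)$, and vector balancing \cite{Ban,BDGL} gives $O(\sqrt{L\log m})$. These bounds grow polynomially with the population or with the horizon. In fact, no method that only selects policies from an arbitrary given decomposition can guarantee less than $\sqrt L/2$ (see Section \ref{sec:examples}). We are not aware of an earlier polylogarithmic bound for fluxes.

In this paper, we prove the bound $O(\dmax\log^{3/2}m)$ for acyclic instances, with stationary policies and without increasing the cost. In the general framework of \cite{GS}, we obtain time-dependent policies and the same bound on the overload, up to a necessary factor that accounts for repeated uses of an action (Theorem \ref{th:main}). We also show that the exponent $3/2$ cannot be lowered below $1$, and we determine the worst mean square error in acyclic instances up to a constant factor (Theorems \ref{th:square} and \ref{th:lower}).

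The proof has two parts. In Section \ref{sec:framework}, we show that fluxes satisfy a determinant inequality which can replace total unimodularity. Bounded determinants are known to control discrepancy \cite{LSV,Mat}, but this is not enough here, because unsplittable fluxes do not form a lattice: the amounts to be rounded in a state depend on all earlier decisions. In Section \ref{sec:existence}, we therefore advance the agents through the plan, in the spirit of \cite{DGG}, and repair the plan by random least squares corrections, as in the Gram--Schmidt walk \cite{BDGL}. The norm is updated multiplicatively, an idea from online routing \cite{AAFPW} and electrical flow algorithms \cite{CKMST}. The determinant inequality is applied only in hindsight, to a policy built from the whole run. Section \ref{sec:algo} gives the algorithmic consequences and the lower bounds, which rest on the permutation families of \cite{NNN,Franks}.

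\subsection{Notations and definitions}

We write $B:=(J-P)^T$ and $H_m:=1+\frac12+\dots+\frac1m$. The support of a vector $x$ is $\supp x$. A \emph{transition cycle} is a vector $x\ge0$ with $Bx=0$. For $A\subseteq\A$, a \emph{path in $A$} is a sequence of states in which each state is reached from the previous one, with positive probability, by an action of $A$. A deterministic policy is \emph{Markov} if its action depends only on the state and the period, and \emph{stationary} if it depends only on the state.

A \emph{basic policy} is a deterministic and stationary policy $\pi$ that is proper from every state. Equivalently, every state has a path to $0$ in $\{\pi(s):s\in\S\}$. For an action $a$, we denote by $F^\pi_a\in\R^m$ the vector of expected numbers of uses of the actions when one plays $a$ and then follows $\pi$. We set
\[
D_a:=\max\{F^\pi_a(a):\pi\text{ basic}\}.
\]
Thus $D_a$ is the largest expected number of uses of $a$ under a basic policy, or $1$ if no basic policy uses $a$. In acyclic instances and in deterministic networks, $D_a=1$ for all $a$. For weights $w\in\R^m_+$, we use the seminorm defined by
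\[
\|v\|_w^2:=\sum_{a\in\A}w(a)\,\big(v(a)/D_a\big)^2 .
\]

\section{Our framework}\label{sec:framework}

Let $b:=\sum_i d_ie_{s_i}$. A proper policy satisfies $Bx^{\Pi_i}=e_{s_i}$, even if it is randomized and history-dependent \cite{GS}. The load of any proper policies is therefore a point of the polyhedron of \emph{fluxes}
\[
P_b:=\{x\in\R^m: Bx=b,\ x\ge0\}.
\]
We work under the hypotheses of \cite{GS}.

\begin{assumption}\label{as}
Every state has a path to $0$, and no transition cycle has negative cost.
\end{assumption}

An acyclic instance has no nonzero transition cycle, as one sees by considering the first state that such a cycle would use. It satisfies Assumption \ref{as} for every cost vector.

For two actions $a,a'$ of the same state, the vector $F^\pi_a-F^\pi_{a'}$ is the change in load caused by diverting one unit from $a'$ to $a$. We call it a \emph{switch} of $\pi$. In a deterministic network, switches form a totally unimodular matrix. The next lemma is what survives in general. It is related to the determinantal identities for hitting probabilities in \cite{Fomin}.

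\begin{lemma}\label{lem:minor}
Let $v_1,\dots,v_k$ be switches of the same basic policy $\pi$, and let $R$ be a set of $k$ actions. Then
\[
\big|\det\big(v_j(r)\big)_{1\le j\le k,\ r\in R}\big|\le\prod_{r\in R}D_r .
\]
\end{lemma}

\begin{proof}
Consider the Markov chain on $\A$ that moves from $a$ to $\pi(s)$ with probability $P(a,s)$, and is killed with the remaining probability. It is transient, and $F(a,r):=F^\pi_a(r)$ is its Green matrix. Let $h_a(r)$ be the probability that the chain started in $a$ first meets $R$ in $r$, time $0$ included. The strong Markov property gives $F(a,r')=\sum_{r\in R}h_a(r)F(r,r')$ for $r'\in R$. If $v_j=F^\pi_{a_j}-F^\pi_{a'_j}$, our matrix is thus the product of the matrix with rows $h_{a_j}-h_{a'_j}$ and the principal submatrix $F[R]$.

Each row of the first factor is a convex combination of vectors that have at most one entry $1$, at most one entry $-1$, and zeros elsewhere. A matrix with rows of the latter kind is totally unimodular. By multilinearity, the determinant of the first factor lies in $[-1,1]$.

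For the second factor, fix $r\in R$ and let $F'$ be the Green matrix of the chain killed when it meets $r$. For $a,a'\ne r$, we have
\[
F'(a,a')=F(a,a')-\frac{F(a,r)}{F(r,r)}\,F(r,a'),
\]
since $F(a,r)/F(r,r)$ is the probability of meeting $r$ from $a$. Hence $\det F[R]=F(r,r)\det F'[R\setminus\{r\}]$. As $0\le F'\le F$, induction on $|R|$, over all transient chains, gives $0\le\det F[R]\le\prod_{r\in R}F(r,r)\le\prod_{r\in R}D_r$. \qed
\end{proof}

It follows that in any sequence of switches, most terms are almost cancelled by later ones.

\begin{lemma}\label{lem:gs}
Let $v_1,\dots,v_q$ be switches of the same basic policy, with $q\le m$, and let $w\in\R^m_+$. Let $\gamma_j$ be the minimum of $\|v\|_w^2$ over $v\in v_j+\operatorname{span}(v_{j+1},\dots,v_q)$. Then $\sum_{j}\gamma_j\le eH_m\|w\|_1$.
\end{lemma}

\begin{proof}
Let $I$ be a set of $k$ indices. The Gram determinant of $(v_j)_{j\in I}$ is the product, over $j\in I$, of the squared distances from $v_j$ to the span of the later vectors with index in $I$. It is therefore at least $\prod_{j\in I}\gamma_j$. By the Cauchy--Binet formula and Lemma \ref{lem:minor}, it is at most
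\[
\sum_{R\subseteq\A,\ |R|=k}\ \prod_{r\in R}w(r)\ \le\ \frac{\|w\|_1^k}{k!}\ \le\ \Big(\frac{e\|w\|_1}{k}\Big)^k .
\]
Taking for $I$ the indices of the $k$ largest values $\gamma_j$, we see that the $k$-th largest is at most $e\|w\|_1/k$. It remains to sum over $k$. \qed
\end{proof}

Both lemmas concern a single policy, whereas our procedure will delete actions in an unpredictable order. The last lemma of this section provides, after the fact, one policy that was available throughout.

\begin{lemma}\label{lem:nested}
Suppose that Assumption \ref{as} holds. Let $y^1,\dots,y^q\ge0$ satisfy $By^j\ge0$ for all $j$ and $\supp y^1\supseteq\dots\supseteq\supp y^q$. There is a basic policy $\pi$ such that, for every $j$ and every state $s$ with $(By^j)(s)>0$, the policy $\pi$ started in $s$ uses only actions of $\supp y^j$.
\end{lemma}

\begin{proof}
Let $A_0:=\A$ and $A_j:=\supp y^j$, and let $U_j\subseteq\S$ be the set of states that have a path to $0$ in $A_j$. Then $\S=U_0\supseteq U_1\supseteq\dots\supseteq U_q$.

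Fix $j\ge1$ and let $C:=\S\setminus U_j$. An action of $A_j$ available in $C$ leads to $C$ with probability $1$. Summing the coordinates of $By^j$ over $C$ gives
\[
0\le\sum_{s\in C}(By^j)(s)=-\sum_{a:\,s(a)\in U_j}y^j(a)\sum_{s\in C}P(a,s).
\]
Hence $By^j$ vanishes on $C$, and the actions of $A_j$ available in $U_j$ lead only to $U_j\cup\{0\}$.

For a state $s$, let $j(s)$ be the largest $j$ with $s\in U_j$. Let $\pi(s)$ be the first action of a shortest path from $s$ to $0$ in $A_{j(s)}$. The next state $s'$ of that path is $0$, or has $j(s')>j(s)$, or has $j(s')=j(s)$ and is closer to $0$ in $A_{j(s)}$. So $\pi$ is basic. If $s\in U_j$, then $\pi(s)\in A_{j(s)}\subseteq A_j$. Started in $U_j$, the policy therefore stays in $U_j\cup\{0\}$ and uses only actions of $A_j$. \qed
\end{proof}

\section{Existence of deterministic policies with small overload}\label{sec:existence}

This section is devoted to our main result. We set
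\[
\beta:=3\sqrt{H_m}\,\ln(16m)=O(\log^{3/2}m).
\]

\begin{theorem}\label{th:main}
Suppose that Assumption \ref{as} holds and let $x\in P_b$. There are proper deterministic Markov policies $\Pi=(\Pi_1,\dots,\Pi_N)$ and a transition cycle $x_c$ such that $c^Tx^\Pi\le c^Tx$ and
\[
\big|x^\Pi(a)+x_c(a)-x(a)\big|\le2\beta\,\dmax D_a\qquad\text{for all }a\in\A .
\]
In particular, $x^\Pi(a)\le x(a)+2\beta\,\dmax D_a$. If the instance is acyclic, the policies can be chosen stationary, and $\|x^\Pi-x\|_\infty\le2\beta\,\dmax$.
\end{theorem}

The term $x_c$ cannot be dropped in general, since $x$ may contain a transition cycle that no agent can reach. The factor $D_a$ is necessary too (see Section \ref{sec:examples}). By scaling, we assume in the proofs that $\dmax=1$. We first describe a random procedure that ignores the costs, and we establish three lemmas about it.

\subsection{The rounding procedure}

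The procedure fixes the decisions of the agents one at a time. A \emph{piece} is a triple $(i,s,k)$, which stands for agent $i$ in state $s$ in period $k$. Pieces are treated by increasing period, and giving an action to each piece defines Markov policies. In an acyclic instance, a piece is instead a pair $(i,s)$, pieces are treated by increasing state, and the resulting policies are stationary.

The \emph{mass} of a piece is $d_i$ times the probability that agent $i$ is in $s$ in period $k$ (in the acyclic case, that it visits $s$). It is at most $1$, and it is determined by the decisions taken for earlier pieces. Pieces of mass $0$ receive an arbitrary action.

We maintain the load $\bar x$ of the treated pieces, a \emph{residual plan} $y\ge0$, and the vector $\nu\in\R^n_+$ of the mass that has arrived at untreated pieces, summed by state. Initially $\bar x=0$, $y=x$ and $\nu=b$. Between two pieces, we have $By=\nu$. We also maintain weights $w\in\R^m_+$. Their initial value, a rate $\eta\ge0$ and a step bound $h>0$ are parameters. A piece of mass $\mu>0$ in state $s$ is treated as follows, with all ties broken by a fixed rule.

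\begin{enumerate}
\item \emph{Withdrawal.} Set $u:=0\in\R^m$. Scan $\A(s)$ in a fixed order, and move as much as possible of each coordinate of $y$ to $u$, until $\|u\|_1=\mu$. This is possible because $\sum_{a\in\A(s)}y(a)\ge(By)(s)\ge\mu$. Subtract $\mu$ from $\nu(s)$. We now have
\begin{equation}\label{eq:inv}
By=\nu+P^Tu .
\end{equation}

\item \emph{Rounding.} While $|\supp u|\ge2$, perform the following \emph{step}.
\begin{enumerate}
\item Choose a \emph{pivot} $a\in\supp u$. Keep the pivot of the previous step for this piece if it is still in $\supp u$.
\item Call $(f,g)\in\R^m\times\R^m$ a \emph{correction} if
\[
\supp f\subseteq\supp u,\quad \supp g\subseteq\supp y,\quad f(a)=1,\quad {\bf1}^Tf=0,\quad Bg=P^Tf .
\]
Find a correction that minimizes $\|f+g\|_w^2$, and set $\Delta:=f+g$.
\item Let $\xi^+$ and $\xi^-$ be the largest numbers in $(0,h]$ such that $(u,y)+\xi^+(f,g)\ge0$ and $(u,y)-\xi^-(f,g)\ge0$. Draw $\xi\in\{\xi^+,-\xi^-\}$ with mean zero, and add $\xi(f,g)$ to $(u,y)$.
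\item Multiply each weight $w(r)$ by $1+\eta\,\big(\xi\Delta(r)/D_r\big)^2$.
\end{enumerate}

\item \emph{Commitment.} Now $u=\mu e_a$ for one action $a$. Give $a$ to the piece, add $u$ to $\bar x$, add $P^Tu$ to $\nu$, and reset $u$ to $0$.
\end{enumerate}

Steps preserve \eqref{eq:inv} and $\|u\|_1$. Let us check that a correction always exists. Take $a'\in\supp u\setminus\{a\}$. By \eqref{eq:inv}, the vector $By$ is nonnegative, and it is positive in every state of $\S$ to which $a$ or $a'$ can lead. Let $\pi$ be given by Lemma \ref{lem:nested}, applied to $y$ alone or to any nested sequence that contains $y$. Then
\begin{equation}\label{eq:corr}
f:=e_a-e_{a'},\qquad g:=(F^\pi_a-e_a)-(F^\pi_{a'}-e_{a'})
\end{equation}
is a correction, and $f+g$ is a switch of $\pi$.

We number the steps $t=1,2,\dots$ over the whole run. We write $\xi_t$ and $\Delta_t$ for the values used in step $t$, $w_t$ for the weights after it, and $\delta_t:=\|\Delta_t\|^2_{w_{t-1}}$. If there is no step $t$, we set $\xi_t=0$, $\Delta_t=0$ and $w_t=w_{t-1}$. Both $\Delta_t$ and $\delta_t$ are determined by the first $t-1$ draws. The first $T$ draws have finitely many outcomes, so all quantities that depend only on them are integrable. By \eqref{eq:corr} and Lemma \ref{lem:minor} with $k=1$,
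\begin{equation}\label{eq:width}
\delta_t\le\|w_{t-1}\|_1 .
\end{equation}

A \emph{phase} is a maximal sequence of steps with the same piece and the same pivot. The support of $y$ never grows, and neither does that of $u$ after a withdrawal. A withdrawal that puts $k$ actions in $\supp u$ removes at least $k-1$ actions from $\supp y$. Over the whole run, steps therefore remove an action from $\supp u$ at most $m$ times. Every phase needs such a removal in order to end, so there are at most $m$ phases, even when there are infinitely many pieces.

\subsection{Analysis}

\begin{lemma}\label{lem:output}
Suppose that the procedure makes finitely many steps, and let $z:=x+\sum_t\xi_t\Delta_t$. Then $z\in P_b$ and $\supp z\subseteq\supp x$. The resulting policies $\Pi$ are proper, and $z-x^\Pi$ is a transition cycle.
\end{lemma}

\begin{proof}
The vector $\bar x+u+y$ is nonnegative and supported in $\supp x$. It is initially $x$, and it changes only in steps, by $\xi_t\Delta_t$. So it equals $z$ after the last step. Since $f$ is supported in a single set $\A(s)$ and sums to zero, we have $B\Delta_t=Bf+P^Tf=J^Tf=0$. Hence $z\in P_b$.

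As there are finitely many steps, every piece is eventually treated, and $\bar x$ increases to $x^\Pi$. Thus $x^\Pi\le z$ and the policies are proper. It follows that $Bx^\Pi=b=Bz$. \qed
\end{proof}

The next lemma is the heart of the argument. It also holds if the procedure is interrupted at a stopping time.

\begin{lemma}\label{lem:variance}
For every $T$, we have
\[
\E\sum_{t\le T}\xi_t^2\le\frac m4\qquad\text{and}\qquad
\E\sum_{t\le T}\xi_t^2\delta_t\le\frac e4\,H_m\,\E\|w_T\|_1 .
\]
\end{lemma}

\begin{proof}
Let $\rho_t$ and $\rho'_t$ be the values of $u(a)(\mu-u(a))$ before and after step $t$, where $a$ is the pivot of that step. Set both to $0$ if there is no such step. They lie in $[0,\frac14]$. As $f(a)=1$ and $\xi_t$ has conditional mean zero,
\[
\E\,\xi_t^2=\E(\rho_t-\rho'_t)\qquad\text{and}\qquad\E\,\xi_t^2\delta_t=\E(\rho_t-\rho'_t)\delta_t .
\]
The differences $\rho_t-\rho'_t$ telescope within each phase, which proves the first inequality.

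For the second one, fix an outcome of the first $T$ steps. They form $q\le m$ phases, of which the last may be incomplete. Let $t_j\le T$ be the last of these steps in phase $j$, and let $t'_j$ be the first. Within a phase, the weights do not decrease and the set of corrections does not grow, so $\delta_t$ is nondecreasing. Summation by parts gives
\[
\sum_{t=t'_j}^{t_j}(\rho_t-\rho'_t)\delta_t\le\rho_{t'_j}\delta_{t'_j}+\sum_{t=t'_j+1}^{t_j}\rho_t(\delta_t-\delta_{t-1})\le\frac14\,\delta_{t_j}.
\]
It is thus enough to prove that, for this outcome,
\begin{equation}\label{eq:path}
\sum_{j=1}^q\delta_{t_j}\le eH_m\|w_T\|_1 .
\end{equation}

Let $(u^j,y^j)$ be the value of $(u,y)$ just before step $t_j$. Let $a_j$ be the pivot, and let $a'_j$ be another action of $\supp u^j$. Apply Lemma \ref{lem:nested} to $y^1,\dots,y^q$ to obtain one basic policy $\pi$, and set $v_j:=F^\pi_{a_j}-F^\pi_{a'_j}$. By \eqref{eq:corr}, we have $v_j=f_j+g_j$ for a correction $(f_j,g_j)$ of step $t_j$.

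We claim that every vector of $v_j+\operatorname{span}(v_{j+1},\dots,v_q)$ equals $f+g$ for some correction $(f,g)$ of step $t_j$. Let $k>j$.
\begin{itemize}
\item Suppose that phases $j$ and $k$ belong to the same piece. Then $\supp u^k\subseteq\supp u^j\setminus\{a_j\}$ and $\supp y^k\subseteq\supp y^j$. Adding a multiple of $(f_k,g_k)$ to a correction of step $t_j$ gives another one.
\item Suppose that phase $k$ belongs to a later piece. Then $a_k$ and $a'_k$ were withdrawn from $y$ after step $t_j$, so $\supp v_k\subseteq\supp y^j$. Moreover $Bv_k=0$. Adding a multiple of $(0,v_k)$ to a correction of step $t_j$ gives another one.
\end{itemize}
This proves the claim. Since $w_{t_j-1}\le w_T$ in every coordinate, $\delta_{t_j}$ is at most the number $\gamma_j$ of Lemma \ref{lem:gs} for the weights $w_T$. That lemma gives \eqref{eq:path}. \qed
\end{proof}

We now choose the parameters so that no action accumulates a large error.

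\begin{lemma}\label{lem:success}
Let $K:=16m$. Run the procedure with $w_0={\bf1}$, $\eta=1/H_m$ and $h=1/K$, and abort it as soon as $\|w\|_1>K$. The expected number of steps is $O(m^3)$. With probability at least $5/8$, the run is not aborted and the vector $z$ of Lemma \ref{lem:output} satisfies $|z(a)-x(a)|\le\beta D_a$ for all $a$.
\end{lemma}

\begin{proof}
A step with $|\xi_t|<h$ removes an action from $\supp u$ or from $\supp y$, so there are at most $2m$ such steps. By Lemma \ref{lem:variance}, the expected number of other steps is at most $m/(4h^2)=64m^3$. In particular, the number of steps is almost surely finite.

The update of the weights gives $\|w_t\|_1=\|w_{t-1}\|_1+\eta\,\xi_t^2\delta_t$. By Lemma \ref{lem:variance},
\[
\E\|w_T\|_1\le m+\frac e4\,\E\|w_T\|_1,
\]
so $\E\|w_T\|_1\le4m$ for every $T$. By Markov's inequality, the run is aborted with probability at most $1/4$.

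Let $X_t(a):=\xi_t\Delta_t(a)/D_a$. All weights are at least $1$, so \eqref{eq:width} gives $(\Delta_t(a)/D_a)^2\le\delta_t\le K$, and hence $|X_t(a)|\le1$. If the run is not aborted, then $\prod_t(1+\eta X_t(a)^2)\le K$. Since $\ln(1+\theta)\ge\theta/2$ on $[0,1]$, we then have
\begin{equation}\label{eq:qv}
\sum_tX_t(a)^2\le2H_m\ln K\qquad\text{for all }a .
\end{equation}

Let $\lambda:=1/(2\sqrt{H_m})\le1/2$. The $2m$ products $\prod_{t\le T}(1\pm\lambda X_t(a))$ are nonnegative martingales of mean $1$. With probability at least $1-2m/K=7/8$, all their final values are at most $K$. Since $\ln(1+\theta)\ge\theta-\theta^2$ for $|\theta|\le1/2$, this event and \eqref{eq:qv} imply
\[
\frac{|z(a)-x(a)|}{D_a}=\Big|\sum_tX_t(a)\Big|\le\frac{\ln K}{\lambda}+\lambda\sum_tX_t(a)^2\le3\sqrt{H_m}\ln K=\beta .
\]
The two events hold together with probability at least $5/8$. \qed
\end{proof}

We can now prove the main theorem. The costs are handled by the argument of Swamy, Traub, Vargas Koch and Zenklusen \cite{STVZ}.

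\begin{proof}[of Theorem \ref{th:main}]
Let $x'$ minimize the cost over the polytope
\[
Q:=\{v\in P_b:\ |v(a)-x(a)|\le\beta D_a\text{ for all }a\}.
\]
Apply Lemmas \ref{lem:output} and \ref{lem:success} to $x'$. We obtain proper deterministic Markov policies $\Pi$, which are stationary in the acyclic case, and a transition cycle $x_c$. The vector $z=x^\Pi+x_c$ satisfies $\supp z\subseteq\supp x'$ and $|z(a)-x'(a)|\le\beta D_a$. Hence $|z(a)-x(a)|\le2\beta D_a$ for all $a$.

Consider $x'':=x'+\varepsilon(x-z)$ for a small $\varepsilon\in(0,1)$. We have $Bx''=b$, and $x''\ge0$ because $\supp z\subseteq\supp x'$. Moreover
\[
x''-x=(1-\varepsilon)(x'-x)+\varepsilon(x'-z),
\]
so $x''\in Q$. The optimality of $x'$ gives $c^Tz\le c^Tx$. Finally, $c^Tx_c\ge0$ by Assumption \ref{as}, so $c^Tx^\Pi\le c^Tx$. In the acyclic case, $x_c=0$ and $D_a=1$. \qed
\end{proof}

For acyclic instances, we deduce a decomposition theorem for many agents in which every term is close to the flux being decomposed.

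\begin{corollary}
In an acyclic instance, every $x\in P_b$ is a convex combination of loads $x^\Pi$ of deterministic and stationary policies, each of which satisfies $\|x^\Pi-x\|_\infty\le2\beta\,\dmax$.
\end{corollary}

\begin{proof}
There are finitely many such loads. If $x$ were outside their convex hull, some cost vector would make all of them more expensive than $x$. This contradicts Theorem \ref{th:main}. \qed
\end{proof}

\section{Algorithms}\label{sec:algo}

In this section, all instances are acyclic. There are then at most $Nn$ pieces. A step minimizes a convex quadratic function over an affine space, which amounts to solving one linear system with $O(m)$ unknowns.

\subsection{Capacities}

\begin{theorem}\label{th:algo}
In an acyclic instance, the stationary policies of Theorem \ref{th:main} can be found by solving one linear program with $m$ variables and $O(m)$ constraints, followed by a randomized algorithm whose expected number of arithmetic operations is polynomial in $N$ and $m$.
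\end{theorem}

\begin{proof}
Let $\beta'$ be a rational number with $\beta'\le\beta$ and $\beta'\ge3\sqrt{H_m}\ln(15m)$. The proof of Lemma \ref{lem:success}, with $K=15m$, gives the error bound $\beta'$ with probability at least $1-\frac4{15}-\frac2{15}>\frac12$. Compute $x'$ as above, with $\beta'$ in place of $\beta$. Then repeat the procedure on $x'$ until its error is at most $\beta'$. Each run solves $O(m^3)$ linear systems in expectation. \qed
\end{proof}

Suppose for example that each action has a capacity, and that the capacities can be respected in expectation. Let $x$ be a cheapest flux that respects them. Its cost is a lower bound for all feasible policies, including randomized and history-dependent ones. Theorem \ref{th:algo} matches or beats this cost with deterministic and stationary policies, and exceeds each capacity by at most $2\beta\,\dmax$.

\subsection{Congestion costs}

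When the error is measured by a fixed quadratic function, the weights need not be updated, and we obtain a smaller bound.

\begin{theorem}\label{th:square}
Consider an acyclic instance, a flux $x\in P_b$ and weights $w\in\R^m_+$. With a number of arithmetic operations and random draws polynomial in $N$ and $m$, one can sample deterministic and stationary policies $\Pi$ such that $\E\,x^\Pi=x$ and
\[
\E\sum_{a}w(a)\big(x^\Pi(a)-x(a)\big)^2\le\frac e4\,H_m\,\dmax^2\sum_aw(a).
\]
\end{theorem}

\begin{proof}
Run the procedure with $w_0=w$, $\eta=0$ and $h=1$. The pivot satisfies $0<u(a)<\mu\le1$, so $\xi^\pm<h$. Every step thus removes an action from $\supp u$ or $\supp y$, and there are at most $2m$ steps. By Lemma \ref{lem:output}, $x^\Pi-x=\sum_t\xi_t\Delta_t$. This is a sum of martingale differences, so it has mean zero and $\E\|x^\Pi-x\|_w^2=\E\sum_t\xi_t^2\delta_t$. We conclude with Lemma \ref{lem:variance}. \qed
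\end{proof}

In particular, let each action have a twice differentiable congestion cost $\varphi_a$ with $\varphi_a''\le w(a)$. By Taylor's formula, the sampled policies satisfy
\[
\E\sum_a\varphi_a\big(x^\Pi(a)\big)\le\sum_a\varphi_a\big(x(a)\big)+\frac e8\,H_m\,\dmax^2\sum_aw(a).
\]

\subsection{Limits of rounding}

In deterministic networks with unit demands, the integrality of network flows makes every error smaller than $1$, up to a circulation. Random outcomes destroy this property. The following theorem is proved in Section \ref{sec:lower}.

\begin{theorem}\label{th:lower}
There is a constant $\kappa>0$ with the following property. For each of the two inequalities below, there are acyclic instances with unit demands and arbitrarily large $m$, and fluxes $x\in P_b$, such that all deterministic policies $\Pi$, even history-dependent ones, satisfy it:
\[
\text{(i)}\ \ \max_a\big(x^\Pi(a)-x(a)\big)\ge\kappa\ln m,\qquad
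\text{(ii)}\ \ \frac1m\sum_a\big(x^\Pi(a)-x(a)\big)^2\ge\kappa\ln m .
\]
\end{theorem}

Theorem \ref{th:square} is therefore optimal up to a constant factor, and the acyclic case of Theorem \ref{th:main} is optimal up to a factor $O(\sqrt{\log m})$. We do not know whether this last factor can be removed. For instances with cycles, we have proved existence only, and only for Markov policies. We leave open whether stationary policies suffice there, and whether good policies can be computed in polynomial time.

\begin{thebibliography}{99}

\bibitem{AAFPW} J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. \emph{J. ACM}, 44, 1997.

\bibitem{Ban} W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. \emph{Random Structures \& Algorithms}, 12, 1998.

\bibitem{BDGL} N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram--Schmidt walk: a cure for the Banaszczyk blues. In \emph{STOC}, 2018.

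\bibitem{BF} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.}, 3, 1981.

\bibitem{CS} D. Calderone and S. S. Sastry. Markov decision process routing games. In \emph{ICCPS}, 2017.

\bibitem{CKMST} P. Christiano, J. A. Kelner, A. Madry, D. A. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In \emph{STOC}, 2011.

\bibitem{DGG} Y. Dinitz, N. Garg, and M. X. Goemans. On the single-source unsplittable flow problem. \emph{Combinatorica}, 19, 1999.

\bibitem{FP} E. A. Feinberg and A. B. Piunovskiy. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. arXiv:1806.06170, 2018.

\bibitem{FR} E. A. Feinberg and U. G. Rothblum. Splitting randomized stationary policies in total-reward Markov decision processes. \emph{Math. Oper. Res.}, 37, 2012.

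\bibitem{Fomin} S. Fomin. Loop-erased walks and total positivity. \emph{Trans. Amer. Math. Soc.}, 353, 2001.

\bibitem{Franks} C. Franks. A simplified disproof of Beck's three permutations conjecture and an application to root-mean-squared discrepancy. \emph{Combin. Probab. Comput.}, 30, 2021.

\bibitem{GS} M. Guillot and G. Stauffer. The stochastic shortest path problem: a polyhedral combinatorics perspective. arXiv:1702.03186, 2017.

\bibitem{KLRTVV} R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, and V. V. Vazirani. Global wire routing in two-dimensional arrays. \emph{Algorithmica}, 2, 1987.

\bibitem{LSV} L. Lov\'asz, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.}, 7, 1986.

\bibitem{Mat} J. Matou\v{s}ek. The determinant bound for discrepancy is almost tight. \emph{Proc. Amer. Math. Soc.}, 141, 2013.

\bibitem{MS} S. Morell and M. Skutella. Single source unsplittable flows with arc-wise lower and upper bounds. \emph{Math. Program.}, 192, 2022.

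\bibitem{NNN} A. Newman, O. Neiman, and A. Nikolov. Beck's three permutations conjecture: a counterexample and some consequences. In \emph{FOCS}, 2012.

\bibitem{RT} P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica}, 7, 1987.

\bibitem{STVZ} C. Swamy, V. Traub, L. Vargas Koch, and R. Zenklusen. Unsplittable cost flows from unweighted error-bounded variants. Preprint, 2025.

\bibitem{TVZ} V. Traub, L. Vargas Koch, and R. Zenklusen. Single-source unsplittable flows in planar graphs. In \emph{SODA}, 2024.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Two examples}\label{sec:examples}

\paragraph{Selecting from a given decomposition is not enough.}
Take a chain of $L$ states, each with two deterministic actions, $+$ and $-$, that lead to the next state (to $0$ for the last one). Let $M$ be a Hadamard matrix of order $L$. There are $L$ agents of unit demand, all starting in the first state. The plan of agent $i$ is given as the average of the path whose signs form column $i$ of $M$ and the opposite path. Selecting one of these two paths for each agent amounts to choosing $\chi\in\{-1,1\}^L$. The resulting overload is $\|M\chi\|_\infty/2\ge\sqrt L/2$, because $\|M\chi\|_2=L$.

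\paragraph{The factor $D_a$ is necessary.}
One agent of unit demand chooses between two deterministic actions, which lead to two different states. Each of these states has a single action, which reaches $0$ with probability $1/D$ and otherwise stays in place. For these last two actions, $D_a=D$. The flux that splits the agent equally puts load $D/2$ on each of them, while any deterministic policy puts load $D$ on one of them.

\subsection{Proof of Theorem \ref{th:lower}}\label{sec:lower}

For permutations $\sigma_1,\dots,\sigma_p$ of $\{1,\dots,N\}$ and $\chi\in\{-1,1\}^N$, let
\[
S_{r,k}(\chi):=\sum_{i:\,\sigma_r(i)\le k}\chi_i\qquad(1\le r\le p,\ 1\le k\le N).
\]
We use two published results, each valid for infinitely many $N$.
\begin{itemize}
\item There are three permutations such that $\max_{r,k}|S_{r,k}(\chi)|=\Omega(\log N)$ for every $\chi$ \cite{NNN}.
\item There are six permutations such that the average of $S_{r,k}(\chi)^2$ over all $r$ and $k$ is $\Omega(\log N)$ for every $\chi$ \cite{Franks}.
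\end{itemize}
If these results are stated for intervals, the versions for prefixes follow, since the sum over an interval is a difference of two prefix sums.

\begin{proof}
Given $p$ permutations, we create $2p$ lines of $N$ states each. Their states are denoted by $(\epsilon,r,k)$, with $\epsilon\in\{-1,1\}$, $1\le r\le p$ and $1\le k\le N$. State $(\epsilon,r,k)$ has a single action, which leads to $(\epsilon,r,k+1)$, or to $0$ if $k=N$. Agent $i$ has unit demand and its own initial state, with one action for each $\epsilon\in\{-1,1\}$. Action $\epsilon$ leads to $(\epsilon,r,\sigma_r(i))$ with probability $1/p$ for each $r$. This instance is acyclic and has $m=2(p+1)N$ actions. Let $x$ be the flux in which every agent chooses $\epsilon$ uniformly at random.

An agent makes its only choice before any random outcome occurs. Deterministic policies $\Pi$ are therefore described by a vector $\chi\in\{-1,1\}^N$. For the action $a$ of state $(\epsilon,r,k)$, we have
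\[
x^\Pi(a)-x(a)=\frac1p\sum_{i:\,\sigma_r(i)\le k}\Big(\frac{1+\epsilon\chi_i}{2}-\frac12\Big)=\frac{\epsilon\,S_{r,k}(\chi)}{2p}.
\]
Both values of $\epsilon$ occur, so the first result gives (i), with $p=3$. The actions of the lines make up at least half of all actions, so the second result gives (ii), with $p=6$. \qed
\end{proof}

\end{document}
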